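# A LEAST SQUARES PROOF OF THE MEAN SQUARE ERROR EXPANSION FOR KERNEL QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The optimal bandwidth of a kernel quantile estimator is obtained from a mean square error expansion, Theorem 1 of Sheather and Marron (1990). Their proof takes its main step, the second order variance, from Falk (1984). This note gives a short, self-contained proof. Each order statistic is regressed on the corresponding uniform order statistic. The residual is then uncorrelated with *every* uniform order statistic, so the mean square error splits exactly into three terms. These are evaluated from the moments of a single beta variable.

The smoothness assumptions are the original ones: the quantile function has a continuous second derivative near the point of interest, and the kernel is a compactly supported symmetric density. Two conditions left unstated in the original are made explicit. Some absolute moment of positive order must be finite, and, outside the case of the median of a symmetric distribution, the original remainder requires the bandwidth to be at least of order $n^{-1/2}$. Neither condition can be weakened at this level of generality. A factor 2 missing from the formula for the symmetric case is also restored.

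**KEY WORDS:** Bandwidth; *L*-estimators; Least squares; Order statistics; Quantiles.

## 1. KERNEL QUANTILE ESTIMATORS

Consider a random sample $X_1,\ldots,X_n$ from an absolutely continuous distribution $F$, with order statistics $X_{(1)}\le\cdots\le X_{(n)}$ and quantile function $Q(t)=\inf\{x:F(x)\ge t\}$. Fix $0<p<1$, and put $q=1-p$ and $\xi_p=Q(p)$. Given a density $K$ and bandwidths $h=h_n\to0$, the kernel estimator of $\xi_p$ is

$$KQ_p=\sum_{i=1}^n w_iX_{(i)},\qquad w_i=\int_{(i-1)/n}^{i/n}h^{-1}K\Big(\frac{t-p}{h}\Big)\,dt .$$

The kernel will have compact support, and $n$ is always taken so large that the weights sum to one.

The estimator originates with Parzen (1979). Reiss (1980) studied the second order gain from combining several order statistics, and Falk (1984) did so for $KQ_p$. Sheather and Marron (1990) expanded $MSE(KQ_p)=E(KQ_p-\xi_p)^2$. They combined Falk's variance formula with a bias calculation based on the series for expected order statistics in David (1981, Section 4.6). For the median of a symmetric distribution they indicate, without details, that Falk's expansion is to be carried one term further.

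The classical way to approximate moments of order statistics is to write them as $Q$ evaluated at uniform order statistics and expand $Q$ in a Taylor series (David and Johnson 1954). The linear part of one order statistic is then correlated with the remainder of another, and these cross terms must be estimated. Here the tangent line is replaced by the least squares line, which makes every cross term zero. Neither Falk's theorem nor any expansion of joint moments or of the quantile process is needed, and one calculation covers both the general and the symmetric case.

The cross terms vanish because uniform order statistics have linear regressions on one another. This fact is classical. Its polynomial version underlies the maximal correlation results of Terrell (1983) and Székely and Móri (1985), as Papadatos and Xifara (2013) explain. Other uses of orthogonality in this area are the orthogonal expansions of $Q$ by Sugiura (1962, 1964) and the projection of $L$-estimators onto sums of independent variables by Stigler (1969). The contribution here is to apply the linear regression property to the mean square error of $KQ_p$. I have not seen this done elsewhere.

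## 2. THE MEAN SQUARE ERROR OF $KQ_p$

Let $K^{(-1)}$ be the distribution function of $K$, and set

$$\mu=\int u^2K(u)\,du,\qquad \psi=\int uK(u)K^{(-1)}(u)\,du .$$

All proofs are collected in the Appendix.

*Theorem 1.* Assume that $Q$ is twice continuously differentiable near $p$, that $K$ is an even density with compact support, that $h\to0$, and that $E|X_1|^\delta<\infty$ for some $\delta>0$.

(i) If $\liminf nh^2>0$, then

$$MSE(KQ_p)=n^{-1}pq\,[Q'(p)]^2-2n^{-1}h\,[Q'(p)]^2\psi+\tfrac14h^4[Q''(p)]^2\mu^2+o(n^{-1}h)+o(h^4).\tag{2.1}$$

For arbitrary $h\to0$, the same formula holds with an additional remainder $o(n^{-3/2})$.

(ii) If $F$ is symmetric and $p=\frac12$, then for arbitrary $h\to0$,

$$MSE(KQ_{0.5})=n^{-1}[Q'(\tfrac12)]^2\{0.25-2h\psi\}+o(n^{-1}h)+o(n^{-2}h^{-2}).\tag{2.2}$$

Formula (2.1) is the first formula of Sheather and Marron. The condition on $h$ admits both the optimal order $n^{-1/3}$ and the order $n^{-1/2}$ that they associate with the Harrell–Davis estimator. The kernel need not be continuous or bounded. Formula (2.2) is compared with their second formula in Section 3. Differentiating the explicit terms of (2.1) with respect to $h$ recovers their bandwidth.

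*Corollary 1.* Under the assumptions of Theorem 1, if $Q'(p)Q''(p)\ne0$, the sum of the explicit terms in (2.1) is smallest at

$$h_{opt}=(2\psi/\mu^2)^{1/3}\,|Q'(p)/Q''(p)|^{2/3}\,n^{-1/3}.$$

Theorem 1 rests on two lemmas. We may take $X_{(i)}=Q(U_i)$, where $U_1<\cdots<U_n$ are the order statistics of a uniform sample on $(0,1)$. Put

$$p_i=EU_i=\frac{i}{n+1},\qquad D_i=U_i-p_i,\qquad \|Y\|=(EY^2)^{1/2}.$$

When $\|X_{(i)}\|<\infty$, the least squares regression of $X_{(i)}$ on $U_i$ is

$$X_{(i)}=m_i+b_iD_i+R_i,\qquad m_i=EX_{(i)},\qquad b_i=E(D_iX_{(i)})/ED_i^2 .$$

The first lemma is an exact identity for $L$-estimators, and it uses no smoothness.

*Lemma 1.* Let $w_1,\ldots,w_n$ be real numbers such that $\|X_{(i)}\|<\infty$ whenever $w_i\neq0$. Then, with sums taken over the nonzero weights,

$$E\Big(\sum_i w_iX_{(i)}-\xi_p\Big)^2=\Big(\sum_i w_im_i-\xi_p\Big)^2+\sum_{i,j}w_iw_jb_ib_j\,\frac{\min(p_i,p_j)-p_ip_j}{n+2}+\Big\|\sum_i w_iR_i\Big\|^2 .\tag{2.3}$$

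The second lemma says that the regression line is close to the tangent line. It involves only one order statistic at a time.

*Lemma 2.* Under the assumptions of Theorem 1, uniformly over the indices with kernel weight $w_i>0$,

$$m_i=Q(p_i)+O(n^{-1}),\qquad b_i=Q'(p_i)+o(n^{-1/2}),\qquad \|R_i\|=O(n^{-1}).$$

## 3. THE ROLE OF THE CONDITIONS

The statement of Sheather and Marron, in the report version cited below, has no moment condition and no lower bound on $h$. Its formula for the symmetric case is

$$MSE(KQ_{0.5})=n^{-1}[Q'(\tfrac12)]^2\Big\{0.25-h\psi+n^{-1}h^{-1}\int K^2(u)\,du\Big\}+o(n^{-1}h)+o(n^{-2}h^{-2}).\tag{3.1}$$

When $\int K^2<\infty$, the term containing this integral is $O(n^{-2}h^{-1})=o(n^{-2}h^{-2})$, so including it does not change the assertion. The only real difference between (3.1) and (2.2) is the coefficient of $h\psi$.

The next result shows that all three departures from the original statement are forced. It is not used in the proof of Theorem 1.

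*Theorem 2.* Let $K$ be an even density with compact support, and let $h\to0$.

(i) If $E|X_1|^\delta=\infty$ for every $\delta>0$, then $MSE(KQ_p)=\infty$ whenever the weights sum to one.

(ii) If $\liminf nh^2=0$, then (2.1) fails for some asymmetric $F$ with bounded support, $Q\in C^2[0,1]$ and $Q'\ge1$.

(iii) In the setting of Theorem 1(ii), suppose that $Q'(\frac12)\neq0$ and $\int K^2<\infty$. Then (3.1) holds if and only if $nh^3\to0$.

Thus (3.1) is correct just when its $h\psi$ term is negligible relative to $n^{-2}h^{-2}$. The missing factor is presumably a misprint, since it is present in the first formula of the original theorem.

## APPENDIX

The variable $U_i$ has the beta density $f(x)\propto x^{i-1}(1-x)^{n-i}$, which satisfies $\{x(1-x)f(x)\}'=-(n+1)(x-p_i)f(x)$. Integration by parts gives

$$(n+1)E\{D_i\,g(U_i)\}=E\{U_i(1-U_i)\,g'(U_i)\},\qquad g\in C^1[0,1].\tag{A.1}$$

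For $g(x)=(x-p_i)^k$ with $k\geq1$, this reads

$$(n+1+k)ED_i^{k+1}=k\{p_i(1-p_i)ED_i^{k-1}+(1-2p_i)ED_i^k\}.$$

Induction yields the familiar facts

$$ED_i^2=\frac{p_i(1-p_i)}{n+2},\qquad ED_i^k=O(n^{-\lceil k/2\rceil})\quad\text{for each fixed }k.\tag{A.2}$$

**Proof of Lemma 1.** Given $U_i$, the points below it form a uniform sample on $(0,U_i)$, and those above it form a uniform sample on $(U_i,1)$. Hence $E(U_j\mid U_i)$ is an affine function of $U_i$ for every $j$. The residual $R_i$ is a function of $U_i$ orthogonal to all affine functions of $U_i$. Therefore

$$E(R_iD_j)=E\{R_i\,E(D_j\mid U_i)\}=0\qquad\text{for all } j.$$

It follows that the constant $\sum w_im_i-\xi_p$ and the centred variables $\sum w_ib_iD_i$ and $\sum w_iR_i$ are mutually orthogonal. Their sum is $\sum w_iX_{(i)}-\xi_p$.

For $j\le i$ we have $E(U_j\mid U_i)=(j/i)U_i$, so $E(D_iD_j)=(j/i)ED_i^2=p_j(1-p_i)/(n+2)$. Now (2.3) is Pythagoras' theorem. ∎

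**Proof of Lemma 2.** The relevant indices satisfy $p_i=p+O(h+n^{-1})$. To obtain uniformity it therefore suffices to treat an arbitrary sequence $i=i(n)$ with $t=p_i\to p$. Write $U=U_i$ and $D=D_i$, and define $\rho$ by

$$Q(U)=Q(t)+Q'(t)D+\tfrac12Q''(t)D^2+\rho .\tag{A.3}$$

We first show that $\|\rho\|=o(n^{-1})$.

Since $Q$ is monotone, $|Q(x)|^\delta\min(x,1-x)\le E|X_1|^\delta$. Fix $r\ge4/\delta$, and let $B$ denote the beta function. For large $n$,

$$E\,Q(U)^4\le C\,E\big[\{U(1-U)\}^{-r}\big]=C\,\frac{B(i-r,\,n+1-i-r)}{B(i,\,n+1-i)}\longrightarrow C(pq)^{-r}.$$

Thus the regression is defined, and $E\rho^4=O(1)$.

Let $\varepsilon>0$. By Taylor's theorem and the continuity of $Q''$, there is an $\eta>0$ such that, for large $n$, $|\rho|\le\varepsilon D^2$ whenever $|D|\le\eta$. The Cauchy–Schwarz and Markov inequalities handle the event $|D|>\eta$, and give

$$E\rho^2\le\varepsilon^2ED^4+\{E\rho^4\cdot\eta^{-10}ED^{10}\}^{1/2}=\varepsilon^2ED^4+O(n^{-5/2}).$$

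Since $ED^4=O(n^{-2})$ and $\varepsilon$ is arbitrary, $\|\rho\|=o(n^{-1})$.

Taking expectations in (A.3) gives the assertion about $m_i$. Multiplying (A.3) by $D$ before taking expectations gives

$$|b_i-Q'(t)|\le\frac{|Q''(t)\,ED^3|}{2\,ED^2}+\frac{\|\rho\|}{\|D\|}=O(n^{-1})+o(n^{-1/2}).$$

Finally, the least squares line fits at least as well as the tangent line, so

$$\|R_i\|\le\|\tfrac12Q''(t)D^2+\rho\|=O(n^{-1}).\qquad∎$$

**Proof of Theorem 1.** Let $V$ and $W$ be independent with density $K$, and put $I=\lceil n(p+hV)\rceil$ and $J=\lceil n(p+hW)\rceil$. Then $P(I=i,J=j)=w_iw_j$ and

$$p_I=p+hV+O(n^{-1}),\qquad p_J=p+hW+O(n^{-1}).$$

The variables $V$ and $W$ are bounded and have mean zero. All remainders below are uniform in their values. We evaluate the three terms of (2.3) by Lemma 2.

*First term.* The bias is

$$Em_I-\xi_p=E\,Q(p+hV)-Q(p)+O(n^{-1})=\tfrac12h^2Q''(p)\mu+o(h^2)+O(n^{-1}).\tag{A.4}$$

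Its square is $\frac14h^4[Q''(p)]^2\mu^2+o(h^4)+O(n^{-1}h^2+n^{-2})$.

*Second term.* This equals $(n+2)^{-1}E[b_Ib_J\{\min(p_I,p_J)-p_Ip_J\}]$, where

$$b_Ib_J=[Q'(p)]^2+hQ'(p)Q''(p)(V+W)+o(h+n^{-1/2}),$$

$$\min(p_I,p_J)-p_Ip_J=pq+h\min(V,W)-hp(V+W)+O(h^2+n^{-1}).$$

Now $E(V+W)=0$. Also $\max(V,W)$ has density $2KK^{(-1)}$, so by symmetry $E\min(V,W)=-E\max(V,W)=-2\psi$. The second term is therefore

$$n^{-1}[Q'(p)]^2(pq-2h\psi)+o(n^{-1}h)+o(n^{-3/2}).$$

*Third term.* This is at most $(\sum w_i\|R_i\|)^2=O(n^{-2})$.

Adding the three terms gives (2.1) with the extra remainder $o(n^{-3/2})$. That remainder is $o(n^{-1}h)$ when $\liminf nh^2>0$, which proves (i).

In case (ii), $Q(\frac12+x)-Q(\frac12)$ is odd in $x$ near zero. Hence $EQ(\frac12+hV)=Q(\frac12)$ in (A.4), and the first term is $O(n^{-2})$. This gives (2.2) with remainder $o(n^{-1}h)+o(n^{-3/2})$. That suffices, because $\max(n^{-1}h,\,n^{-2}h^{-2})\ge n^{-4/3}$ for every $h>0$. ∎

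**Proof of Theorem 2.** (i) The estimator lies between $X_{(1)}$ and $X_{(n)}$. For $x>0$ it follows that

$$P(|KQ_p|>x)\ge\max\{P(X_1>x),P(X_1<-x)\}^n\ge\{\tfrac12P(|X_1|>x)\}^n.$$

A finite mean square error would thus give $P(|X_1|>x)=O(x^{-2/n})$ as $x\to\infty$, and so $E|X_1|^{1/n}<\infty$.

(ii) Put $\varepsilon_n=n^{1/2}h+n^{-1/2}$, and restrict $n$ to a subsequence along which $\varepsilon_n$ decreases to zero. By linear interpolation, choose a continuous nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(n^{-1/2})=\varepsilon_n^{1/2}$ along this subsequence. Define $Q$ by $Q(0)=0$ and

$$Q'(x)=1+\int_0^{\max(x-p,\,0)}\omega(y)\,dy .$$

Then $Q\in C^2[0,1]$, $Q'\geq1$, $Q'(p)=1$ and $Q''(p)=0$. The distribution is asymmetric because $Q'(1)>Q'(0)$. Formula (2.1) would imply

$$MSE(KQ_p)=n^{-1}pq+O(n^{-3/2}\varepsilon_n).\tag{A.5}$$

For any sequence of indices with $w_i>0$, we have $n^{1/2}(p_i-p)\to0$. By the asymptotic normality of central order statistics (David 1981), $n^{1/2}(U_i-p)$ then converges in law to $N(0,pq)$. So the event $2\le n^{1/2}(U_i-p)\le3$ has probability bounded away from zero, uniformly over these indices. On this event $Q'(U_i)\ge1+n^{-1/2}\varepsilon_n^{1/2}$. By (A.1), for some $c>0$ and all large $n$,

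$$b_i=\frac{E\{U_i(1-U_i)Q'(U_i)\}}{E\{U_i(1-U_i)\}}\ge1+cn^{-1/2}\varepsilon_n^{1/2}.$$

Moreover, $\min(p_i,p_j)-p_ip_j=pq+O(n^{-1/2}\varepsilon_n)$ when $w_iw_j>0$. The second term of (2.3) alone now gives

$$MSE(KQ_p)\ge n^{-1}pq+2c\,pq\,n^{-3/2}\varepsilon_n^{1/2}-O(n^{-3/2}\varepsilon_n).$$

This contradicts (A.5), since $\varepsilon_n\to0$.

(iii) We have $2\psi=E\max(V,W)=\frac12E|V-W|>0$. Comparison with (2.2) therefore shows that (3.1) holds exactly when $n^{-1}h=o(n^{-1}h+n^{-2}h^{-2})$. This is equivalent to $nh^3\to0$. ∎
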